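# The Worst-Case Cost of Using Few Group Sizes in Risk-Based Group Testing at Low Prevalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a case study of static risk-based Dorfman testing, Aprahamian, Bish, and Bish (2020) find that two distinct group sizes perform nearly as well as many. We determine how far this finding extends to other populations when batches may be large and the prevalence tends to zero, with test accuracy and cost weights fixed. In this regime, the benefit of risk-based testing over uniform testing depends on the shape of the risk distribution through a single index. We prove the following: (1) For every value of the index, the worst-case share of the benefit captured by two sizes is given exactly in terms of a complete elliptic integral. It can be arbitrarily small, and it is about 43% at the index of the case study. (2) For every value of the index, the number of sizes needed to guarantee a prescribed share is determined to within one by an explicit formula. (3) The worst-case loss from using $\gamma$ sizes decays as $\gamma^{-2}$, with an exact constant. These results also sharpen the reverse data processing inequality for the Hellinger distance, previously known up to constant factors.

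**Keywords:** group testing • Dorfman testing • risk-based testing • worst-case analysis • quantization • elliptic integrals

## 1. Introduction and Motivation

Laboratories that screen for a rare condition often pool their specimens. In the scheme of Dorfman (1943), each group receives one test, and the members of a positive group are then tested individually. When subjects differ in their probability of positivity, or *risk*, the cost can be reduced further by matching group sizes to risks (Hwang 1975, McMahan et al. 2012, Aprahamian et al. 2019). Each additional group size, however, complicates the protocol.

Aprahamian et al. (2020) model this trade-off. Their *static* schemes assign subjects to groups by risk rank and use at most $\gamma$ distinct sizes. In their chlamydia case study, two sizes deliver about 90% of the saving that unrestricted sizes achieve over uniform testing. This is a numerical finding for one population, and it raises two questions. How much can two sizes be guaranteed to deliver? How many sizes are needed for a stronger guarantee?

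We are not aware of answers in the group testing literature. The closest results concern quantization. As Section 3 shows, choosing $\gamma$ group sizes at low prevalence amounts to quantizing a likelihood ratio to $\gamma$ levels so as to preserve the Hellinger distance. Pensia et al. (2024, Corollary 3.4 and Lemma 3.6) prove that, on finite alphabets, some $\gamma$-level quantizer reduces the squared distance $d^2$ by a factor of at most
$$1800\max\{1,\gamma^{-1}\log(4/d^2)\},$$
and that this order is tight. Bhatt et al. (2021) obtain an earlier bound of this type for mutual information, and Kazemi et al. (2025) treat a wider class of divergences. These results hold up to constant factors, so they cannot distinguish a share of 90% from one of 9%.

We make three contributions. First, we reduce the large-batch testing problem, including imperfect tests and misclassification costs, to the quantization problem, with explicit errors that become negligible at low prevalence (Theorem 1 and Corollary 1). Second, we solve the worst case of that problem exactly for two sizes (Theorem 2). Third, for every $\gamma\ge2$, we construct a population for which $\gamma$ sizes do no better than $\gamma+1$ sizes do for *any* population with the same total benefit (Theorem 3). This determines the required number of sizes to within one. We do not obtain the exact worst-case cost for $\gamma\ge3$.

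The proofs borrow several ideas. The square-root approximation of Dorfman's cost is classical (Finucan 1964). Theorem 2 applies weak majorization (Marshall et al. 2011) to a region defined by binary quantizations; Balle et al. (2020) study such regions for Rényi divergences. Theorem 3 uses randomly shifted grids, as in lot sizing (Teo and Bertsimas 2001), and the Lagrangian bound for facility location (Cornuéjols et al. 1977). Its grid comes from the Euler differential relation behind Jacobi's proof of Poncelet's closure theorem (see Bos et al. 1987).

Section 2 states the decision problem, and Section 3 derives its low-prevalence form. Section 4 presents the main results, Section 5 applies them to the chlamydia risk distribution, and Section 6 concludes. Proofs are collected in the appendix.

## 2. The Notation and the Decision Problem

We use the expectation-based model, **EM**, of Aprahamian et al. (2020). A batch consists of $N$ subjects whose risks are independent copies of a random variable $P\in[0,1]$. The *prevalence* is $\mu=\mathbf E[P]>0$. By Lemma 1 of that paper, $P$ may be read as the estimated risk. The test has sensitivity $Se$ and specificity $Sp$, which do not depend on group size and satisfy $Se+Sp>1$. A false negative costs $\lambda_1\ge0$, a false positive costs $\lambda_2\ge0$, and a test costs $\tau=1-\lambda_1-\lambda_2>0$. These parameters are fixed throughout. Let
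$$\alpha=\lambda_1(1-Se),\qquad \beta=\lambda_2(1-Sp),\qquad \chi=\alpha(1+Se)-\beta Se,$$
$$\kappa=(\tau+\beta)(Se+Sp-1),\qquad \varepsilon=(\tau+\beta)(1-Sp).$$
Collecting terms in their Equations (10)–(12), a group of $n\ge2$ subjects with risks $p_1,\dots,p_n$ has expected cost
$$\tau+n\varepsilon+\chi\sum_i p_i+\kappa n\Big(1-\prod_i(1-p_i)\Big).\tag{1}$$
The cost of an individually tested subject of risk $p$, and the cost per subject in a group of common risk $p$, are
$$c_1(p)=\tau+\beta+(\alpha-\beta)p,\qquad c_n(p)=\varepsilon+\frac{\tau}{n}+\chi p+\kappa\big(1-(1-p)^n\big),\quad n\ge2.$$

A *static scheme* is a partition of the ranks $1,\dots,N$, applied to every risk-ordered batch. Let $C_\gamma$ be the infimum of the expected cost per subject over all $N$ and all static schemes with at most $\gamma$ distinct group sizes, and let $C_\infty=\inf_\gamma C_\gamma$. Lower bounds on $C_\gamma$ thus hold for every batch size, whereas upper bounds may require large batches.

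The benchmark is *uniform testing*, which assigns subjects at random to groups of one size. Its optimal cost per subject is $U=\inf_n c_n(\mu)$. We study the *share of the benefit* captured by $\gamma$ sizes,
$$\frac{U-C_\gamma}{U-C_\infty}.$$

## 3. The Objective Function at Low Prevalence

We first remove the order statistics from the problem.

**Lemma 1.** *For every risk distribution,*
$$C_\gamma=\inf_{M\subset\mathbf Z^+,\ |M|\le\gamma}\mathbf E\Big[\min_{n\in M}c_n(P)\Big],\qquad C_\infty=\mathbf E\Big[\inf_n c_n(P)\Big].$$

**Definition 1.** A *profile* is a random variable $S\ge0$ with $\mathbf E[S^2]=1$, and its *index* is $\rho=\mathbf E[S]\in(0,1]$. The profile of a population is $S=\sqrt{P/\mu}$. Let
$$\ell(r,s)=\frac12\Big(r+\frac{s^2}{r}\Big),\qquad A_\gamma(S)=\inf_{M\subset(0,\infty),\ |M|\le\gamma}\mathbf E\Big[\min_{r\in M}\ell(r,S)\Big].$$
The *worst-case cost* is $\Psi_\gamma(\rho)=\sup\{A_\gamma(S): S\text{ is a profile with index }\rho\}$.

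Here $r$ represents the group size $r^{-1}\sqrt{\tau/(\kappa\mu)}$. A homogeneous population has $\rho=1$.

**Theorem 1.** *Let $B=2\sqrt{\tau\kappa\mu}$ and $\Lambda=2(\tau+\alpha+\beta)$. For every risk distribution and every $\gamma\ge1$:*

1. $|U-\varepsilon-B|\le\Lambda\mu$ *and* $|C_\infty-\varepsilon-B\rho|\le\Lambda\mu$.
2. $C_\gamma\le\varepsilon+BA_\gamma(S)+\Lambda\mu$.
3. *If $P\le\bar p$, then* $C_\gamma\ge\varepsilon+BA_\gamma(S)-\Lambda\bar p$.

The total benefit of risk-based testing is therefore $B(1-\rho)+O(\mu)$. At a given low prevalence, fixing the index means fixing that benefit to leading order.

**Corollary 1.** *Fix $\gamma$ and $\rho\in(0,1)$. Along any sequence of populations whose prevalences tend to $0$ and whose indices tend to $\rho$,*
$$\liminf\frac{U-C_\gamma}{U-C_\infty}\ \ge\ \frac{1-\Psi_\gamma(\rho)}{1-\rho}.\tag{2}$$
*For some such sequence, with continuous risk distributions, the share converges to the right-hand side.*

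We call the right-hand side of (2) the *guaranteed share*.

**Remark 1.** Optimizing each $r$ on the event where it is used gives
$$A_\gamma(S)=\inf\sum_{j=1}^{\gamma}\sqrt{\Pr(E_j)\,\mathbf E[S^2\mathbf 1_{E_j}]},\tag{3}$$
where the infimum is over partitions $E_1,\dots,E_\gamma$ of the sample space. Now $S^2$ is the likelihood ratio between the risk distribution of positive subjects and that of all subjects. Hence $\rho$ is their Hellinger affinity, $1-d^2/2$, and $A_\gamma$ is the least affinity after $\gamma$-level quantization. Theorems 2 and 3 apply, with no limit taken, to any two distributions of which one is absolutely continuous with respect to the other.

## 4. Worst-Case Populations and Performance Guarantees

### 4.1. Two Group Sizes

For $k\in[0,1]$, let
$$\Phi(k)=k^2\int_0^{\pi/2}\frac{\cos^2t}{\sqrt{1-k^2\sin^2t}}\,dt.$$
In terms of the complete elliptic integrals of modulus $k<1$, this is $\mathrm E(k)-(1-k^2)\mathrm K(k)$. The function $\Phi$ is an increasing convex bijection of $[0,1]$, with $\Phi'(k)=k\mathrm K(k)$.

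**Theorem 2.** *For every $\rho\in(0,1)$, $\Psi_2(\rho)=\Phi^{-1}(\rho)$.*

The worst populations have three parts. With $k=\Phi^{-1}(\rho)$, a fraction $1-k^2$ of the subjects have no risk. A vanishing fraction of the subjects account for a fraction $1-k^2$ of the positives. The remaining risks are spread so that every threshold among them is equally useful.

**Table 1.** The Guaranteed Share of Two Group Sizes (Rounded)

| Index $\rho$ | 0.203 | 0.482 | 0.608 | 0.738 | 0.962 |
|---|---|---|---|---|---|
| $\Psi_2(\rho)$ | 0.50 | 0.75 | 0.83 | 0.90 | 0.99 |
| Guaranteed share | 63% | 48% | 43% | 38% | 26% |

Because $\Phi$ is convex, the guaranteed share decreases in $\rho$. It is below one half for all $\rho\ge1/2$, and it tends to zero as $\rho\to1$ because $\Phi'(k)\to\infty$. In the other direction, $\Phi(k)\ge\pi k^2/4$, with asymptotic equality as $k\to0$. Every profile thus satisfies
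$$A_2(S)^2\le\frac4\pi\,\rho,$$
and the constant $4/\pi$ cannot be reduced.

### 4.2. Any Number of Group Sizes

Fix an integer $g\ge3$ and a shape parameter $z>-1$. Define $b$ by
$$\int_0^b\frac{dr}{\sqrt{r(r^2+2zr+1)}}=\frac{T(z)}{g},\qquad T(z)=\int_0^\infty\frac{dr}{\sqrt{r(r^2+2zr+1)}}.$$
The integral over $(0,1)$ equals $T(z)/2$, so $b\in(0,1)$. Let
$$a=\sqrt{1+2zb+b^2},\qquad R(r)=br(r^2+2zr+1),\qquad \theta(r)=\int_0^r\frac{dt}{\sqrt{R(t)}},$$
$$\omega=\theta(b),\qquad m=\int_0^b r\,d\theta(r),\qquad v(s)=as+\frac b2(1+s^2).$$
Then $\theta(\infty)=g\omega$. Finally, let
$$\Theta_g(\rho)=\inf_{z>-1}\frac{2\rho+m}{\omega}.$$

**Theorem 3.** *Let $g\ge3$ and $z>-1$.*

1. *Let $V$ be uniform on $(0,1)$, and let $M=\{\theta^{-1}((j+V)\omega):j=0,\dots,g-1\}$. For every profile $S$ with index $\rho$, independent of $V$,*
$$A_g(S)\le\mathbf E\Big[\min_{r\in M}\ell(r,S)\Big]\le\frac{2\rho+m}{\omega}.$$
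2. *Let $S_*$ have density proportional to $(v(s)-s)^{-3/2}(v(s)+s)^{-1/2}$ on $(0,\infty)$. Then $S_*$ is a profile, and its index $\rho_*$ satisfies*
$$A_{g-1}(S_*)\ge\frac{2\rho_*+m}{\omega}.$$
3. *As $z$ varies, $\rho_*$ takes every value in $(0,1)$. Consequently, for all $\gamma\ge2$ and $\rho\in(0,1)$,*
$$\Psi_{\gamma+1}(\rho)\ \le\ \Theta_{\gamma+1}(\rho)\ \le\ \Psi_\gamma(\rho).\tag{4}$$

The explicit curves $\Theta_g$ thus interlace the true worst-case curves. To guarantee a share $x\in(0,1)$, a tester can compute the least $g\ge3$ with $\Theta_g(\rho)\le1-x(1-\rho)$. By (4), the least number of sizes that guarantees this share is either $g$ or $g-1$.

**Remark 2.** For $z=1$ the integrals are elementary: $b=\tan^2(\pi/2g)$, $\omega=(\pi/g)\cot(\pi/2g)$, and $m=2-\omega$. Hence
$$\Psi_g(\rho)\le(1+\rho)\,\frac{\tan(\pi/2g)}{\pi/2g}-1.\tag{5}$$

For a fixed smooth distribution, a quantization loss of order $\gamma^{-2}$ is classical (Panter and Dite 1951). Theorem 3 gives the exact constant when the distribution may be chosen anew for each $\gamma$.

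**Corollary 2.** *For every $\rho\in(0,1)$,*
$$\lim_{\gamma\to\infty}\gamma^2\big(\Psi_\gamma(\rho)-\rho\big)=\inf_{z>-1}\frac{(1+z\rho)\,T(z)^2}{12}.$$
*Moreover,*
$$\lim_{\gamma\to\infty}\gamma^2\sup_{0<\rho<1}\big(\Psi_\gamma(\rho)-\rho\big)=\frac{\Gamma(1/4)^4}{48\pi}\approx1.146.$$

## 5. Case Study: The Chlamydia Risk Distribution Revisited

Aprahamian et al. (2020) model chlamydia risk by a mixture of two exponential distributions, with weights $0.235$ and $0.765$ and rates $25.708$ and $1{,}291.832$. For this mixture, $\mu\approx0.009733$ and $\mathbf E[\sqrt P]\approx0.05994$, so $\rho\approx0.608$. With $N=60$, their Table 1 reports costs of $0.2976$ for uniform testing, $0.2212$ for two sizes, and $0.2129$ for unrestricted sizes. The share of two sizes is about 90%.

The low-prevalence model also finds this profile favorable. Subjects with risk above $0.007$ make up 19.6% of the population and 92.6% of the positives. By (3), $A_2\le0.671$, which corresponds to a share of at least 83%.

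By Theorem 2, however, other profiles with the same index have a share of only about 43%. The success of two sizes therefore depends on the shape of the fitted distribution and cannot be inferred from the size of the benefit. By (5), six sizes guarantee 90% for every profile with this index.

The figures 43% and 90% in the last paragraph are limits for low prevalence and large batches. We do not claim them at a prevalence of 1% with $N=60$.

## 6. Conclusions and Suggestions for Future Research

For large batches and low prevalence, we have found the exact worst-case value of a second group size. We have also found, to within one, the number of sizes that any stronger guarantee requires. Both answers depend only on the index $\mathbf E[\sqrt P]/\sqrt{\mathbf E[P]}$, and neither depends on the test accuracy or the cost weights.

Two questions remain open. One is the exact value of $\Psi_\gamma$ for $\gamma\ge3$. The other is the worst case at a fixed prevalence and batch size. There, risk ordering is valuable even with a single size, and the requirement that the group sizes sum to $N$ also matters.

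## Appendix A. Mathematical Proofs

**Proof of Lemma 1.** The arithmetic–geometric mean inequality gives $\prod_i(1-p_i)\le n^{-1}\sum_i(1-p_i)^n$. Hence (1) is at least $\sum_ic_n(p_i)$. Any scheme with sizes in $M$, ordered or not, therefore costs at least $\mathbf E[\min_{n\in M}c_n(P)]$ per subject.

Conversely, let $d$ be a common multiple of the sizes in $M$, let $N$ be a multiple of $d$, and let $q$ be the quantile function of $P$. Cut the ranks into consecutive blocks of length $d$. Split block $j$ into groups of the size $n\in M$ that minimizes $c_n(q(jd/N))$. As $N\to\infty$, the empirical quantile function converges to $q$ in $L^1(0,1)$, almost surely and in mean. So does the step function with values $q(jd/N)$. The cost of a group of size at most $d$ is Lipschitz in each risk, so the expected cost per subject tends to $\int_0^1\min_{n\in M}c_n(q(u))\,du$.

The formula for $C_\infty$ follows by taking $M=\{1,\dots,\gamma\}$ and using bounded convergence. □

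**Proof of Theorem 1.** Given a real $y>0$, let $n=\max\{2,\lceil y\rceil\}$, so that $y\le n\le y+2$. Since $1-(1-p)^n\le np$ and $\chi+2\kappa\le\Lambda$,
$$c_n(p)\le\varepsilon+\frac\tau y+\kappa yp+\Lambda p\qquad\text{for all }p.\tag{6}$$
Conversely, given $n\ge1$ and $\bar p>0$, there is a $y>0$ such that
$$c_n(p)\ge\varepsilon+\frac\tau y+\kappa yp-\Lambda\bar p\qquad\text{for all }p\le\bar p.\tag{7}$$
For $n\ge2$, take $1/y=1/n+\bar p$, and use $\chi\ge-\beta$ together with $1-(1-p)^n\ge np/(1+np)\ge yp$. For $n=1$, take $y=1/\bar p$, and use $\tau+\beta\ge\varepsilon+\kappa$.

With $p=\mu s^2$ and $y=r^{-1}\sqrt{\tau/(\kappa\mu)}$, we have $\tau/y+\kappa yp=B\ell(r,s)$. Parts 2 and 3 now follow from Lemma 1.

Minimizing over $y$ in (6), and taking $\bar p=p$ in (7), gives
$$\Big|\inf_nc_n(p)-\varepsilon-2\sqrt{\tau\kappa p}\Big|\le\Lambda p.$$
This also holds at $p=0$, where the infimum is $\varepsilon$. Part 1 follows. □

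**Proof of Corollary 1.** The functional $A_\gamma$ is concave in the law of $S$, and the index is linear in it. Hence $\Psi_\gamma$ is concave, and so continuous, on $(0,1)$. Since $\mu/B\to0$, parts 1 and 2 of Theorem 1 give (2).

By (3), the triangle inequality, and the Cauchy–Schwarz inequality, $|A_\gamma(S)-A_\gamma(S')|\le\|S-S'\|_2$. Every profile is an $L^2$ limit of bounded profiles with densities: truncate it, add a small independent uniform variable, and rescale. There are thus bounded profiles $S_i$ with densities such that $\mathbf E[S_i]\to\rho$ and $A_\gamma(S_i)\to\Psi_\gamma(\rho)$. Take $P_i=\mu_iS_i^2$, with $\mu_i$ so small that $P_i\le1$ and $\sqrt{\mu_i}\,\sup S_i^2\to0$. All error terms in Theorem 1 are then $o(B)$. □

**Proof of Theorem 2.** Let $s(u)$ be the quantile function of a profile $S$, and let $L(u)=\int_0^us(t)^2dt$. Then $L$ is convex, $L(1)=1$, and $0\le L(u)\le u$. Because $\ell(r,s)-\ell(r',s)$ is affine in $s^2$, two sizes divide the subjects at a threshold. Hence
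$$A_2(S)=\min_{0\le u\le1}\Big\{\sqrt{uL(u)}+\sqrt{(1-u)(1-L(u))}\Big\}.$$
Write $u=\sin^2x$ and $L(u)=\sin^2y$, with $0\le y\le x\le\pi/2$. The expression in braces is $\cos(x-y)$. For $k=\cos\varphi\in(0,1)$, it follows that
$$A_2(S)\ge k\iff L\ge L_k,\qquad\text{where }L_k(\sin^2x)=\sin^2\big((x-\varphi)_+\big).\tag{8}$$
The derivative $L_k'$ is zero for $x<\varphi$. For $x>\varphi$ it equals
$$\frac{\sin(2x-2\varphi)}{\sin2x}=\cos2\varphi-\sin2\varphi\cot2x,$$
which increases from zero. Thus $L_k$ is convex, with $L_k(1)=k^2$. Let $s_k=\sqrt{L_k'}$. Using $\sin2x\sin(2x-2\varphi)=k^2-\cos^2(2x-\varphi)$ and substituting $\cos(2x-\varphi)=k\sin t$, we obtain
$$\int_0^1s_k(u)\,du=\int_\varphi^{\pi/2}\sqrt{\sin2x\,\sin(2x-2\varphi)}\,dx=\Phi(k).$$

*Upper bound.* Suppose that $A_2(S)\ge k$. For each $t>0$, convexity and (8) give
$$\int_0^1\min\{s^2,t\}\,du=\min_u\{L(u)+t(1-u)\}\ge\min_u\{L_k(u)+t(1-u)\}=\int_0^1\min\{s_k^2,t\}\,du.$$
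Since $s=\frac14\int_0^\infty\min\{s^2,t\}\,t^{-3/2}dt$, integration over $t$ yields $\mathbf E[S]\ge\Phi(k)$. Hence $\Psi_2\le\Phi^{-1}$.

*Lower bound.* For $u_0\in[0,1)$, let $L$ equal $L_k$ on $[0,u_0]$ and continue linearly to the point $(1,1)$. Because $L_k$ is convex and $L_k(1)<1$, the function $L$ is convex and $L\ge L_k$. Thus $\sqrt{L'}$ is the quantile function of a profile with $A_2\ge k$. Its index is
$$\int_0^{u_0}s_k(u)\,du+\sqrt{(1-u_0)(1-L_k(u_0))}.$$
This is continuous in $u_0$, equals $1$ at $u_0=0$, and tends to $\Phi(k)$ as $u_0\to1$. Therefore $\Psi_2(\rho)\ge k$ whenever $\Phi(k)<\rho<1$. Let $k\uparrow\Phi^{-1}(\rho)$. □

**Proof of Theorem 3.** Let
$$Q(s)=v(s)-s=(a+b-1)s+\frac b2(1-s)^2,\qquad D(s)=v(s)^2-s^2.$$
Since $z>-1$, we have $a>1-b$, so $Q$ and $D$ are positive on $[0,\infty)$. The proof uses the polynomial $H(r,s)=2r(\ell(r,s)-v(s))$, which has the three forms
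$$H=r^2-2v(s)r+s^2=(s-r)^2-2rQ(s)=(1-br)s^2-2ars+r(r-b).\tag{9}$$
Its discriminant in $r$ is $4D(s)$, and its discriminant in $s$ is $4R(r)$. On the curve $H=0$, the partial derivatives therefore satisfy $H_r^2=4D(s)$ and $H_s^2=4R(r)$.

For $s\ge0$, the roots in $r$ are $r_\pm(s)=v(s)\pm\sqrt{D(s)}$, and their product is $s^2$. For $s>0$, implicit differentiation gives $|r_\pm'|=\sqrt{R(r_\pm)/D(s)}\ne0$. Both roots are increasing, because $r_-(0)=0$ and $r_+(s)\to\infty$. Since $r_+(0)=b$, it follows that
$$\theta(r_-(s))=\theta(r_+(s))-\omega=\int_0^s\frac{dt}{\sqrt{D(t)}},\qquad\int_0^\infty\frac{dt}{\sqrt{D(t)}}=(g-1)\omega.\tag{10}$$

**Part 1.** By (10), almost surely exactly one point of $M$ lies in $[r_-(s),r_+(s)]$, and its law on that interval is $d\theta/\omega$. Its expected cost is
$$h(s)=\frac{J_1(s)+s^2J_{-1}(s)}{2\omega},\qquad J_i(s)=\int_{r_-(s)}^{r_+(s)}r^i\,d\theta(r).$$
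By (10), $J_1'=(r_+-r_-)/\sqrt D=2$, so $J_1(s)=m+2s$. The map $r\mapsto1/r$ preserves the measure $d\theta$, and $r_\pm(1/s)=1/r_\mp(s)$. Hence $J_{-1}(s)=J_1(1/s)=m+2/s$, and
$$\omega h(s)=2s+\frac m2(1+s^2).\tag{11}$$
At $s=0$ the expected cost is $m/(2\omega)$, in agreement with (11). Taking the expectation over $S$ proves part 1.

**Part 2.** Let $f=1/(Q\sqrt D)$ be the unnormalized density of $S_*$. It is bounded and satisfies $f(1/s)=s^4f(s)$. Hence $\int s^2f=\int f<\infty$, and $S_*$ is a profile. Define
$$G(r)=\int_0^\infty\big(v(s)-\ell(r,s)\big)_+f(s)\,ds.$$
For any finite set $M$, we have $\min_{r\in M}\ell\ge v-\sum_{r\in M}(v-\ell)_+$. Also, $\int Qf=(g-1)\omega$ by (10). Thus, whenever $|M|\le g-1$,
$$\int_0^\infty\Big(\min_{r\in M}\ell(r,s)-s\Big)f(s)\,ds\ \ge\ (g-1)\Big(\omega-\sup_rG(r)\Big).\tag{12}$$
We show that $G$ is largest at $r=1$, and then evaluate the bound. The substitution $s\mapsto1/s$ gives $G(1/r)=G(r)$, so assume $0<r\le1$.

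*Step 1: The roots in $s$.* These are
$$s_\pm(r)=\frac{ar\pm\sqrt{R(r)}}{1-br}.$$
We have $H(r,r)<0$ and $H(r,-1)=(1-r)^2+2r(1+a-b)>0$, so $-1<s_-<r<s_+$. By (9), $s_-$ has the sign of $r-b$, and $Q(s_\pm)=(s_\pm-r)^2/(2r)>0$. Let a dot denote $d/d\theta=\sqrt{R(r)}\,d/dr$. We claim that
$$\frac{s_+^j}{Q(s_+)}-\frac{s_-^j}{Q(s_-)}=\frac{d}{d\theta}\,\frac{2r^j}{Q(r)},\qquad j=0,1,2.\tag{13}$$
Expanding $Q$ about $r$ in (9) shows that $\xi_\pm=1/(s_\pm-r)$ are the roots of
$$2rQ(r)\xi^2+2rQ'(r)\xi+br-1=0.$$
Consequently,
$$\xi_++\xi_-=-\frac{Q'(r)}{Q(r)},\qquad\xi_+-\xi_-=(s_--s_+)\xi_+\xi_-=\frac{\sqrt{R(r)}}{rQ(r)}.$$
Moreover, $s_\pm^j/Q(s_\pm)=2r\big(r^j\xi_\pm^2+jr^{j-1}\xi_\pm+\mathbf 1_{\{j=2\}}\big)$. Subtracting the two expressions gives (13).

*Step 2: The maximum of $G$.* For $j=0,1,2$, define
$$I_j(r)=\int_{\max\{s_-,0\}}^{s_+}s^jf(s)\,ds,\qquad e_j(r)=I_j(r)-\frac{2r^j}{Q(r)}.$$
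We have $r_-(s_+)=r$, and $r_+(s_-)=r$ when $r>b$. By (10), $\dot s_+=\sqrt{D(s_+)}$, and $\dot s_-=\sqrt{D(s_-)}$ when $r>b$. Together with (13), this yields
$$\dot e_j=\frac{s_-^j}{Q(s_-)}\ \text{ on }(0,b),\qquad\dot e_j=0\ \text{ on }(b,1).\tag{14}$$
As $r\to0$, both $e_1$ and $e_2$ tend to zero. In particular, $e_2\ge0$.

At $r=1$ we have $s_+s_-=1$, so the symmetry of $f$ gives $e_0(1)=e_2(1)$. Since $|s_-|<1$, (14) shows that $e_2-e_0$ is nonincreasing. Hence $e_2\ge e_0$ on $(0,1]$, and
$$2G'(r)=\frac{I_2}{r^2}-I_0=\frac{e_2}{r^2}-e_0\ge e_2-e_0\ge0.$$
Thus $\sup G=G(1)$. Write
$$\eta_j=e_j(1)=\int_0^b\frac{s_-^j}{Q(s_-)}\,d\theta(r),\qquad j=1,2.$$
By (10), the integral of $Qf$ over $[s_-(1),s_+(1)]$ is $\omega$. Since $v(s)-\ell(1,s)=Q(s)-(s-1)^2/2$,
$$G(1)=\omega-(\eta_2-\eta_1).\tag{15}$$
The same integral of $Qf$ also equals $(a-1)I_1(1)+bI_2(1)$. Since $Q(1)=a+b-1$,
$$\omega-2=(a-1)\eta_1+b\eta_2.\tag{16}$$

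*Step 3: An identity for $m$.* For $0<r<b$, put $s=s_-(r)$, $y=s-r$, and $W=rs/y$. On this branch $H_s=-2\sqrt R$, so (9) gives
$$\dot r=-\frac{H_s}2=rQ'(s)-y,\qquad\dot s=\frac{H_r}2=-\frac{y(s+r)}{2r},\qquad y^2=2rQ(s).$$
Therefore
$$2\dot W=\frac{2(s^2\dot r-r^2\dot s)}{y^2}=\frac{s^2Q'(s)}{Q(s)}-2s-r=-r-\frac{bs+(a-1)s^2}{Q(s)}.$$
Now $W$ vanishes at $r=b$, and $|W|\le r$ tends to zero as $r\to0$. Integrating with respect to $\theta$ gives
$$m=-b\eta_1-(a-1)\eta_2.\tag{17}$$

*Step 4: Conclusion.* Substituting (16) and (17) into (11), we find
$$(\eta_2-\eta_1)Q(s)-\omega\big(h(s)-s\big)=\frac{\eta_2}{2}(a+b-1)(1+s)^2\ge0.$$
By (15), the right-hand side of (12) is therefore
$$(g-1)(\eta_2-\eta_1)=\frac{\eta_2-\eta_1}{\omega}\int_0^\infty Qf\,ds\ \ge\ \int_0^\infty\big(h(s)-s\big)f(s)\,ds.$$
Hence $A_{g-1}(S_*)\ge\mathbf E[h(S_*)]=(2\rho_*+m)/\omega$.

**Part 3.** Let $u=(a-1)/b>-1$ and $u'=(a+1)/b>u$. Substituting $s=e^x$ gives
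$$\frac1{\rho_*}=\frac{\int_{\mathbb R}w(x)\cosh x\,dx}{\int_{\mathbb R}w(x)\,dx},\qquad w(x)=(\cosh x+u)^{-3/2}(\cosh x+u')^{-1/2}.\tag{18}$$
The parameters $a$ and $b$ are continuous in $z$, and hence so is $\rho_*$.

Let $z\to-1$. We have $u+1=2(1+z)/(a+1-b)$. Because $a^2\ge2b(1+z)$, the denominator is at least $\min\{1/2,\sqrt{1+z}\}$, so $u\to-1$. The second factor of $w$ decreases in $|x|$, so deleting it can only increase the ratio (18). After this deletion the denominator of (18) diverges, while the part of the numerator outside any fixed neighborhood of zero stays bounded. Hence $\rho_*\to1$.

Let $z\to\infty$. Then $u=(2z+b)/(a+1)\ge2z/(\sqrt{2+2z}+1)\to\infty$. Thus $w(x)/w(0)\to1$ uniformly on compact sets, and the normalized weight of every compact set tends to zero. Hence $\rho_*\to0$.

Both limits are uniform in $b\in(0,1)$, and therefore in $g$. The intermediate value theorem gives the first assertion. With $g=\gamma+1$, part 1 gives the first inequality in (4). Part 2, with $z$ chosen so that $\rho_*=\rho$, gives the second. □

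**Proof of Corollary 2.** Let $g\to\infty$ with $z$ in a compact subset of $(-1,\infty)$. Then $b\to0$ uniformly, and the substitution $r=bt$ gives
$$\omega=2-\frac{2zb}3+O(b^2),\qquad m=\frac{2b}3+O(b^2).$$
Since $g\omega\sqrt b=T(z)$,
$$\frac{2\rho+m}{\omega}-\rho=\frac{(1+z\rho)\,T(z)^2}{12g^2}+o(g^{-2}),\tag{19}$$
uniformly over such $z$ and over $\rho\in[0,1]$.

For the first limit, the upper bound follows from (19) and part 1 of Theorem 3, with $g=\gamma$ and any fixed $z$. For the lower bound, use part 2 with $g=\gamma+1$ and $z$ chosen so that $\rho_*=\rho$. These values of $z$ stay in a compact set, because the limits in part 3 are uniform in $g$.

For the second limit, use $z=0$ in both parts. The leading term of (19) then does not depend on $\rho$, and $T(0)=\Gamma(1/4)^2/(2\sqrt\pi)$. □
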